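\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\CS}{\mathcal{C}}
\newcommand{\EC}{\E_{\CS}}
\newcommand{\PQ}{\mathrm{Pr}^{\mathcal{Q}}}
\newcommand{\EV}{\mathrm{EV}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\one}{\texttt{ONE}\xspace}
\newcommand{\all}{\texttt{ALL}\xspace}
\newcommand{\Eone}{Prop~\texttt{E1}\xspace}
\newcommand{\Etwo}{Prop~\texttt{E2}\xspace}
\newcommand{\SI}{Prop~\texttt{SI}\xspace}

\begin{document}

\title{On Calibration and Efficiency in Ad Auctions:\\
One Short Proof for Both Selection Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  An ad auction uses predicted click-through rates (CTRs) to choose
  ads, and so it also chooses the data on which the predictions are
  judged. McMahan and Muralidharan proved that if bids and queries
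  reveal nothing about average CTRs beyond the raw prediction, then a
  single prediction map is calibrated on the ads it serves and
  maximizes the value of the auction. Their proof has four parts, one
  for each of two conclusions under each of two mechanisms.

  We obtain all four parts from one substitution. Under the
  hypothesis, replacing each true CTR by its prediction changes no
  observed CTR and no expected value, and afterwards the predictions
  are exact. We also give a short proof of their companion theorem on
  selection invariance, which needs a correction for ads that can
  never be shown.
\end{abstract}

\section{Introduction}

Predictions are calibrated when they agree with the frequencies that
are later observed. In search advertising this requirement is
circular. Clicks are observed only on ads that win an auction, and the
winners depend on the predictions. The search engine also has a second
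goal, efficiency: the ads it shows should generate as much value as
possible.

McMahan and Muralidharan~\cite{mm} showed that these goals can
conflict, and that calibration alone may be unattainable. Their main
positive result gives conditions under which the obvious prediction,
the average CTR of the candidates in each bucket, meets both goals.
They prove it separately for an auction that shows every ad above a
threshold and for an auction with one slot. We ask how much of that
analysis is needed. Two features of the auction turn out to suffice:
it treats alike the ads it cannot tell apart, and it maximizes
predicted value.

\paragraph{Outline and Summary of Results}
Section~\ref{sec:model} recalls the model. In Section~\ref{sec:cond},
Theorem~\ref{thm:main} gives the main result for both mechanisms under
the original hypotheses. It comprises Theorems~2 and~3 of~\cite{mm}
and the forward direction of their Theorem~1, and its proof uses
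nothing beyond regrouping a finite sum. Theorem~\ref{thm:si} treats
the reverse direction. That direction holds when every ad can be shown
by some map, and a two-ad example shows that it can fail otherwise.
Section~\ref{sec:disc} compares the proofs.

\paragraph{Related Work}
The only earlier proof of the full theorem that we know is the
original one. Grouping ads by bid, raw prediction and query comes from
that proof, as does the use of iterated expectations for calibration.
Somani et al.~\cite{somani} give a similar argument that calibration
survives selection, without an efficiency theorem. That exact CTRs
maximize efficiency is standard; it is remarked in~\cite[Sec.~2]{mm}
and appears for several slots in~\cite[Prop.~2.2]{lyu}. Sundararajan
and Talgam-Cohen~\cite{st} study how auction objectives change when
predictions are refined.

The idea behind our substitution is also known. One passes to a
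simulated world in which the predictor is exact, and checks that the
quantities of interest are the same there. This is outcome
indistinguishability~\cite{oi}, and the closest precedent is its use
by Gopalan et al.~\cite{lossoi} to prove that acting on predictions
minimizes loss. Kim and Perdomo~\cite{kp} and Noarov et
al.~\cite{noarov} use related arguments in other decision problems.
Our contribution is to observe that, in the auction model, a single
exact step of this kind proves the whole theorem. We invoke none of
these results in the proofs.

\section{Problem Formalization}\label{sec:model}

We work in the model of~\cite{mm}. A query $q$ is drawn from a
distribution $\PQ$ on a finite set; queries of probability zero are
discarded. Each ad $i$ in a finite set $\CS$ has a true CTR $p_i$, a
bid $b_i$, a raw prediction $z_i\in\{1,\dots,K\}$, and one query $q_i$
on which it is a candidate. We omit subscripts for a generic ad.

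A \emph{prediction map} $f:\{1,\dots,K\}\to[0,1]$ gives each ad the
\emph{$f$-score} $b\,f(z)-\cost$. There are two mechanisms for
choosing among the candidates of a query.
\begin{description}
\item[\one:] Here $\cost=0$. A candidate of highest score is shown,
  with ties broken uniformly at random.
\item[\all:] Here $\cost=1$. Every candidate of positive score is
  shown.\footnote{This strict rule is the definition
  in~\cite[Sec.~2]{mm}. Later sections of that paper use the weak
  rule, which also shows the ads of score zero. Our proofs cover
  both.}
\end{description}
Thus each mechanism shows an allowed set of candidates with the
largest total $f$-score. The allowed sets are the singletons for \one
and all subsets for \all, whatever $f$ is. On a query with no
candidates, nothing is shown.

\paragraph{Distributions on Ads}
Put $C=\sum_{i}\PQ(q_i)$, and write $\EC$ for expectation when ad $i$
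has probability $\PQ(q_i)/C$. Let $s_f(i)$ be the probability that ad
$i$ is shown under $f$ when its query occurs. The distribution of
served ads gives $i$ weight proportional to $\PQ(q_i)s_f(i)$, and we
write $\E_f$ for its expectation.

\paragraph{Calibration}
The CTR observed under $f$ at raw prediction $z$ is
\begin{equation}\label{eq:ctr}
  \E_f[p\mid z]=\frac{\EC[s_f\,p\mid z]}{\EC[s_f\mid z]}.
\end{equation}
It is defined when $f$ shows some ad with raw prediction $z$. The map
$f$ is \emph{self-calibrated} if $\E_f[p\mid z]=f(z)$ wherever the
left side is defined.

\paragraph{Auction Efficiency}
Showing an ad is worth $bp-\cost$ in expectation, so the value of $f$
per query is
\begin{equation}\label{eq:ev}
  \EV(f)=\sum_i \PQ(q_i)\,s_f(i)\,(b_ip_i-\cost)
        =C\,\EC\big[s_f\,(bp-\cost)\big].
\end{equation}
A map is \emph{efficiency-maximizing} if it maximizes $\EV$, and
\emph{nice} if it is self-calibrated as well. An instance is nice if
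it has a nice map.

\section{Sufficient Conditions}\label{sec:cond}

\begin{table}[t]
\centering
\begin{tabular}{|llll|}
\hline
 & Statement & Here & In \cite{mm}\\
\hline
\all & \texttt{E2} $\Rightarrow$ \texttt{SI} and nice
  & Thm~\ref{thm:main} & Thms 1, 2\\
\one & \texttt{E1} $\Rightarrow$ \texttt{SI} and nice
  & Thm~\ref{thm:main} & Thm 3 and its proof\\
\all & \texttt{SI} $\Leftrightarrow$ \texttt{E2} on showable ads
  & Thm~\ref{thm:si} & Thm 1, for all ads\\
\all & \texttt{SI} $\Rightarrow$ nice
  & Thm~\ref{thm:si} & Sec 5.1\\
\hline
\all & \texttt{SI} $\nRightarrow$ \texttt{E2} on all ads
  & Sec~\ref{sec:neg} & \\
\hline
\end{tabular}
\caption{The statements proved here and their counterparts
  in~\cite{mm}.}
\label{tab:results}
\end{table}

The auction never looks at $p$, and both \eqref{eq:ctr} and
\eqref{eq:ev} are affine in $p$. We may therefore average the CTRs of
ads that look the same to the auction. The first two properties below
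say that this average is
\[
  f^*(z)=\EC[p\mid z].
\]
(If no ad has raw prediction $z$, set $f^*(z)=0$.) All three
properties are from~\cite{mm}, and each equation is required wherever
both sides are defined. Table~\ref{tab:results} lists the
implications.

\paragraph{\Eone}
$\EC[p\mid z,b,q]=f^*(z)$. The further equality
$\EC[p\mid z,q]=f^*(z)$ stated in~\cite{mm} follows by averaging
over~$b$.

\paragraph{\Etwo}
$\EC[p\mid z,b]=f^*(z)$. This follows from \Eone by averaging
over~$q$.

\paragraph{\SI}
(Selection invariance.) $\E_f[p\mid z]=\E_{f'}[p\mid z]$ for all
prediction maps $f$ and $f'$.

\subsection{Properties that Give a Nice Map}

We prove the main result for both mechanisms at once.

\begin{theorem}\label{thm:main}
  Assume \Etwo under mechanism \all, or \Eone under mechanism \one.
  Then every prediction map $f$ satisfies $\E_f[p\mid z]=f^*(z)$
  wherever the left side is defined, and $\EV(f)\le\EV(f^*)$. In
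  particular, \SI holds, and $f^*$ is self-calibrated and
  efficiency-maximizing.
\end{theorem}

\begin{proof}
  Let $x=(z,b)$ under \all and $x=(z,b,q)$ under \one, so that the
  hypothesis reads $\EC[p\mid x]=f^*(z)$. Averaging first over the ads
  with the same $x$ gives
  \begin{equation}\label{eq:sub}
    \EC[h\,p\mid z]=\EC[h\,f^*(z)\mid z]
    \qquad\text{for every function $h$ of $x$.}
  \end{equation}
  Now $s_f$ is a function of $x$, because ads with the same $x$ have
  the same score and face the same threshold (\all) or enter the same
  auction with uniform tie-breaking (\one).

  With $h=s_f$, Eq.~\eqref{eq:ctr} becomes $\E_f[p\mid z]=f^*(z)$.
  With $h=b\,s_f$, after averaging over $z$, Eq.~\eqref{eq:ev} becomes
  \[
    \EV(f)=C\,\EC\big[s_f\,(b\,f^*(z)-\cost)\big].
  \]
  This is the expected total $f^*$-score of the set that $f$ shows. On
  every query, $f^*$ shows an allowed set of largest total
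  $f^*$-score. Hence $\EV(f)\le\EV(f^*)$.
\end{proof}

We turn to the converse under \all. Call an ad \emph{showable} if some
prediction map shows it. Since $f\le1$, this means $b>1$ under the
strict rule and $b\ge1$ under the weak rule.

\begin{theorem}\label{thm:si}
  Under mechanism \all, \SI holds if and only if the instance formed
  by the showable ads satisfies \Etwo. In particular, the two
  properties are equivalent when every ad is showable, and every
  instance with \SI is nice.
\end{theorem}

\begin{proof}
  Deleting the ads that are not showable changes neither
  $\E_f[p\mid z]$ nor $\EV(f)$, for any $f$. If no ad remains, all the
  claims are trivial. So assume that every ad is showable. By
  Theorem~\ref{thm:main}, it is enough to derive \Etwo from \SI.

  Fix a raw prediction $z$ that occurs, let $m$ be the common value of
  $\E_f[p\mid z]$, and let $t$ be a bid that occurs with $z$. Among
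  the ads with raw prediction $z$, some map shows exactly those with
  $b\ge t$: take $f(z)=1/t$ under the weak rule, and a slightly larger
  value under the strict rule, where $1/t<1$. By \eqref{eq:ctr},
  \[
    \EC\big[(p-m)\,\mathbf{1}\{b\ge t\}\mid z\big]=0.
  \]
  The same equation holds for the event $b>t$, which given $z$ is
  either empty or the event $b\ge t'$ for the next larger bid $t'$.
  Subtracting gives $\EC[p\mid z,b=t]=m$. Averaging over $t$ gives
  $m=f^*(z)$, and \Etwo follows.
\end{proof}

\subsection{Negative Results}\label{sec:neg}

Two examples explain the form of the hypotheses. Neither is used in
the proofs above.

\paragraph{\all: \SI does not imply \Etwo on all ads}
Theorem~1 of~\cite{mm} states the equivalence with no restriction on
bids. Its proof sketch tacitly assumes that every ad is showable. To
see that this matters, take one query, one raw prediction, and two ads
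with $(p,b)=(1,2)$ and $(0,\frac12)$. No map shows the second ad, so
the observed CTR is $1$ whenever it is defined, and \SI holds. But
$\EC[p\mid z,b=2]=1$ while $f^*(z)=\frac12$, so \Etwo fails.

\paragraph{\one: \Etwo does not imply a nice instance}
The last example of~\cite[Sec.~4]{mm} has no self-calibrated map under
\one. All of its bids equal $1$, so it satisfies \Etwo. Thus the query
cannot be dropped from the hypothesis of Theorem~\ref{thm:main} for
this mechanism.

\section{Discussion and Future Work}\label{sec:disc}

The proof in~\cite{mm} works out what each auction does on each block
of similar ads. For \all, it reduces to one raw prediction, computes
the conditional distribution within a block, and matches the sign of
the block's value with the selection rule. For \one, it computes the
distribution of the winner within a block, derives an upper bound on
$\EV$, and checks that $f^*$ attains it. Calibration is then a
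separate argument for each mechanism. Making the substitution
\eqref{eq:sub} first, for all maps at once, removes these
computations. Calibration and efficiency become the cases $h=s_f$ and
$h=b\,s_f$, and the only optimization left is the one that defines the
auction. The two hypotheses also become one condition, applied to the
information $x$ that the mechanism uses.

The same proof handles richer costs, which~\cite{mm} sets aside for
notational reasons, and several slots without position effects. Assume
\Eone, put $x=(z,b,q)$, and let an impression be worth $v(x)p-c(x)$
for arbitrary functions $v$ and $c$. Suppose the auction shows the $k$
candidates of highest positive score $v(x)f(z)-c(x)$, or all
candidates of positive score if there are fewer, with uniform
tie-breaking. Then $s_f$ is still a function of $x$, and the shown set
has the largest total score among sets of at most $k$ candidates.
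Taking $h=s_f$ and $h=v\,s_f$ in \eqref{eq:sub} shows that $f^*$ is
nice.

Under \all, Theorem~\ref{thm:si} says exactly which instances are
selection-invariant. Under \one, selection invariance does not
guarantee a nice map~\cite[Sec.~5.2]{mm}. A useful next step would be
to describe the selection-invariant instances that do have one.

\end{document}
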